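# Removing the Oscillations of a Curie-Weiss Chain with a Random Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The van der Waals curve of a chain of Curie-Weiss systems, coupled over a finite range $w$, oscillates around the Maxwell plateau. We ask whether a random field can remove these oscillations, and answer the question for the mean field equations of the chain. Suppose that all systems within range are coupled with the same strength $K$. Then a field uniformly distributed on $[-K,K]$ removes the oscillations of the infinite chain exactly, for every $w\ge1$ and every temperature below the critical one. For a non-uniform window whose weakest coupling $K$ satisfies $(2w+1)\tanh K>1$, we construct a random field with the same effect. We then take the uniform window with fixed total coupling $J>1$, and symmetric fields $H$ bounded by a fixed multiple of $K$. We prove that as $w\to\infty$ the amplitude of the oscillations is
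$$\frac{2\pi}{m_0}\,e^{-\frac{\pi^2(w+1/2)}{Jm_0}}\Bigl(\bigl|\mathbb E\cos(\pi H/K)\bigr|+O(w^{-1/2})\Bigr),\qquad m_0=\tanh Jm_0>0 .$$
For $H=0$ this determines the prefactor for the pure chain. Among fields in this class that remove the oscillations, the uniform law is asymptotically the unique one of least variance.

## 1 Introduction

Spatial coupling moves the Belief Propagation threshold of a code very close to its Maximum a Posteriori threshold. Kudekar, Richardson and Urbanke [2] noticed that at finite coupling width the performance curve of the coupled code has small wiggles, which persist however long the chain is. The general theorems on threshold saturation [3], [4] close the resulting gap by letting the width tend to infinity.

Hassani, Macris and Urbanke [1] found the same phenomenon in a chain of Curie-Weiss (CW) systems. They traced it to the pinning of a kink by the lattice. For a uniform window of range $w$ they gave a non-rigorous derivation of an amplitude $C(w,J)\exp(-\pi^2w/Jm_0)$, with an undetermined prefactor. They also introduced a chain with a random field, and found numerically that a two-valued field leaves the picture essentially unchanged. The effect of the oscillations on the dynamics is discussed in [5].

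In the present work we treat the law of the random field as a design parameter. *Can it be chosen so that threshold saturation is exact at finite $w$, and how weak can such a field be?* All our results concern the mean field equations, in which each individual system is infinite.

For the uniform window the first question has a simple answer. One takes the field uniform on $[-K,K]$, where $K$ is the coupling between two systems (Theorem 1). The kink can then sit anywhere. Away from the ends of the plateau, the van der Waals curve of a chain of length $2L+1$ is flat up to an error exponentially small in $L$. This already holds for $w=1$, and the prescription does not depend on the temperature. For other windows a suitable field exists whenever the weakest coupling satisfies $(2w+1)\tanh K>1$ (Theorem 2).

The exact solution is also a good starting point for perturbation theory. For the uniform window, fixed $J>1$ and symmetric fields of size $O(1/w)$, we use it to find the amplitude as $w\to\infty$ (Theorem 3). In particular the pure chain does oscillate for all large $w$, and its prefactor tends to $(2\pi/m_0)\exp(-\pi^2/2Jm_0)$. In the same regime, a field can remove the oscillations only if it is asymptotically equidistributed modulo $2K$.

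Several earlier ideas are related to ours. Lattice models without a Peierls-Nabarro barrier were built by Speight and Ward [6] and by Barashenkov, Oxtoby and Pelinovsky [7]. The closest construction is the inverse method of Flach, Zolotaryuk and Kladko [8], in which one prescribes the kink and reads off the nonlinearity. Theorem 2 uses this idea. The additional difficulty is that a spin system only allows nonlinearities of the form $\mathbb E\tanh(\cdot+H)$. The zero-field equations of Theorem 1 turn out to be a periodic reduction of the lattice potential modified KdV equation. That equation, its solitons and its reductions are classical [9], [10]; our contribution is to find it in the random field chain. Equidistribution modulo $2K$ is the analog of Schuchman's condition for dithering a quantizer [11].

Exponentially small pinning is often computed formally from the Poisson formula, as in [1] (see also [12]). In standard lattice models one expects all orders of perturbation theory to contribute to the prefactor [13]. Rigorous upper bounds for nonlocal Schrödinger lattices are in [14]. Sharp asymptotics are known for planar maps such as the standard map [15]. From the work of Lazutkin and Gelfreich on that problem we borrow the idea of estimating a nearly periodic function close to its complex singularities. Here the equations define a map of dimension $2w\to\infty$, and first order perturbation theory turns out to give the exact prefactor. We know of no earlier rigorous lower bound on the amplitude for the CW chain.

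Section 2 sets up the model. Section 3 contains the exact solution and section 4 its extension to other windows. Weak fields are analyzed in section 5, with one linear estimate deferred to the appendix.

## 2 Chain of random field Curie-Weiss systems

### 2.1 The individual system

The inverse temperature is absorbed in the couplings and fields. Each spin feels an external field $h$ and an independent copy of a symmetric random variable $H$. Put
$$f(u)=\mathbb E\tanh(u+H).$$
This function is odd and strictly increasing. A single system with coupling $J$ has the equation of state $m=f(Jm+h)$. We call $m_-(h)$ and $m_+(h)$ its smallest and largest solutions. Equivalently, $m_-(h)$ is the smallest $m$ with $m\ge f(Jm+h)$, and $m_+(h)$ is the largest $m$ with $m\le f(Jm+h)$. Both increase strictly with $h$.

### 2.2 The chain

A system of $N$ spins sits at each integer $z$. Spins at positions $z$ and $z+k$ interact with strength $K_k/N$, where $K_k=K_{-k}>0$ for $|k|\le w$ and $K_k=0$ otherwise. We write
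$$J=\sum_kK_k,\qquad K=\min_{|k|\le w}K_k,\qquad W=w+\tfrac12,\qquad \varepsilon=1/W .$$
The window is *uniform* if $K_k=K$ for all $|k|\le w$. For $N\to\infty$ the magnetization profile obeys
$$m_z=f\bigl((Tm)_z+h\bigr),\qquad (Tm)_z=\sum_kK_k\,m_{z+k}. \tag{1}$$
This equation is derived in [1] for fields with finitely many values. We take it as the definition of the model for every symmetric law.

On the *finite chain*, (1) holds for $|z|\le L$, and $m_z=m_\pm(h)$ for $\pm z>L$. The van der Waals curve is the set of pairs $(\bar m,h)$ given by all solutions, where $\bar m=(2L+1)^{-1}\sum_{|z|\le L}m_z$. On the finite or the infinite chain, every solution satisfies
$$m_-(h)\le m_z\le m_+(h). \tag{2}$$
Indeed an infimum $\iota<m_-(h)$ would satisfy $\iota\ge f(J\iota+h)$, which is impossible. The supremum is treated in the same way.

A *kink state* at field $h$ is a solution of (1) on $\mathbb Z$ with $m_z\to m_\pm(h)$ as $z\to\pm\infty$, where $m_-(h)<0<m_+(h)$. We measure the amplitude of the oscillations by
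$$h_c=\sup\{|h|:\text{ there is a kink state at field }h\}.$$
The symmetry $m_z\mapsto-m_{-z}$ reverses the sign of $h$.

A positive $h_c$ obstructs threshold saturation. If $0\le h<h_c$, take a kink state at a field larger than $h$, and translate it so that it exceeds $m_+(h)$ for $z>L$. On the finite chain, the iteration of (1) started from $m_-(h)$ stays below this kink. So the negative phase survives up to a bounded distance from the right end, for every $L$.

The following lemma computes $h_c$ from a single family of kinks. Its proof is the usual sliding argument [16].

**Lemma 1.** *Let $(m(s),h(s))$, $s_0\le s\le s_1$, be a path of kink states, continuous in $\ell^\infty\times\mathbb R$, with $m_z(s_1)=m_{z-1}(s_0)$ for all $z$. Then $h_c=\max_s|h(s)|$.*

*Proof.* Extend the path to all real $s$ by joining its translates. Suppose that $m'$ is a kink state at a field $h>\max|h(s)|$, and let $D(s)=\inf_z(m'_z-m_z(s))$. The differences $m'_z-m_z(s)$ have positive limits at both ends of the chain.

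Together with (2), this gives $D>0$ when $m(s)$ is a translate of $m(s_0)$ far to the right. For a translate far to the left $D<0$, because $m'$ takes negative values. So $D(s)=0$ for some $s$, and the infimum is attained at a site $z$. But there
$$m'_z=f((Tm')_z+h)>f((Tm(s))_z+h(s))=m_z(s),$$
a contradiction. Negative $h$ follows by symmetry. ∎

## 3 An exactly solvable random field

Let $H_*$ be uniform on $[-K,K]$. We use the identity
$$\tfrac12\ln\frac{\cosh(\alpha+\beta)}{\cosh(\alpha-\beta)}=\operatorname{artanh}(\tanh\alpha\tanh\beta). \tag{3}$$
It shows that $f_*(u)=\mathbb E\tanh(u+H_*)$ is given by
$$Kf_*(u)=\operatorname{artanh}(\tanh K\tanh u).$$
This function is bounded and strictly concave on $(0,\infty)$, with slope $\tanh K$ at the origin. Hence the equation $a=(2w+1)Kf_*(a)$ has a positive solution if and only if
$$(2w+1)\tanh K>1. \tag{4}$$
The solution is then unique, and it is characterized by
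$$\tanh(a\varepsilon/2)=\tanh K\tanh a. \tag{5}$$
For the uniform window, (4) says precisely that the individual system is below its critical temperature.

Define
$$u(x)=\frac12\ln\frac{\cosh a(x+1)}{\cosh a(x-1)},\qquad \mu(x)=\frac1{2K}\ln\frac{\cosh a(x+\varepsilon/2)}{\cosh a(x-\varepsilon/2)},\qquad m_*=\frac{a\varepsilon}{2K}. \tag{6}$$
The function $\mu$ is odd and increases from $-m_*$ to $m_*$.

**Theorem 1.** *Let $w\ge1$, let the window be uniform, let $H=H_*$, and assume (4). Then $m_\pm(0)=\pm m_*$ and:*

*(i) for every real $s$, the profile $m_z=\mu(\varepsilon(z-s))$ is a kink state at $h=0$;*

*(ii) $h_c=0$;*

*(iii) there is a constant $C$, independent of $L$, such that every point of the van der Waals curve satisfies*
$$\min(|h|,1)\le C\,e^{-4KL(m_*-|\bar m|)} .$$

*Proof.* We have $a=Jm_*$ and $a=Jf_*(a)$, so $m_\pm(0)=\pm m_*$.

**Kink states.** By (3),
$$\tanh u(x)=\tanh a\tanh ax. \tag{7}$$
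With (5) this gives $Kf_*(u(x))=\operatorname{artanh}(\tanh(a\varepsilon/2)\tanh ax)$, which equals $K\mu(x)$ by (3). Moreover the sum of $\mu$ over a window telescopes, since $\varepsilon(w+\frac12)=1$. Thus
$$f_*(u(x))=\mu(x),\qquad K\sum_{|k|\le w}\mu(x+\varepsilon k)=u(x). \tag{8}$$
This proves (i), and (ii) follows from Lemma 1.

**The finite chain.** By symmetry we may take $h>0$. Put $\eta=\min(h,1)$. There are constants $0<c_1\le C_1$ such that
$$m_-(h)\ge f(-Jm_*+h)\ge-m_*+c_1\eta,\qquad \mu(x)\le-m_*+C_1e^{2ax}.$$
Define $d\ge0$ by $C_1e^{-2a\varepsilon d}=c_1\eta$.

We compare a solution $m_z$ with $\mu(\varepsilon(z-s))$ for $s\ge-L+d$. For $|z|>L$ the solution is at least as large, by the choice of $d$ and because $m_+(h)>m_*$. For $|z|\le L$ it is strictly larger when $s$ is large, by (2). Now decrease $s$. A first contact at a site $|z|\le L$ is impossible, exactly as in Lemma 1. Therefore $m_z\ge\mu(\varepsilon(z+L-d))$ for all $z$.

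Summing over $|z|\le L$ gives $(2L+1)(m_*-\bar m)\le2m_*d+C$. Since $\eta=(C_1/c_1)e^{-4Km_*d}$, this proves (iii). ∎

**Remarks.** Both $K$ and $H$ are proportional to the inverse temperature. So one and the same Hamiltonian has a flat isotherm at all temperatures below the critical one.

Behind the theorem there is an integrable equation. Write $e^{2Km_z}=\tau_{z+w+1}/\tau_{z+w}$. Then $e^{2(Tm)_z}=\tau_{z+2w+1}/\tau_z$, and (1) at $h=0$ becomes
$$e^{K}\bigl(\tau_z\tau_{z+w+1}-\tau_{z+w}\tau_{z+2w+1}\bigr)=e^{-K}\bigl(\tau_z\tau_{z+w}-\tau_{z+w+1}\tau_{z+2w+1}\bigr).$$
This is the lattice potential modified KdV equation [9], with its two lattice shifts acting as $z\mapsto z+w$ and $z\mapsto z+w+1$.

## 4 Non-uniform windows

For a general window the sum in (8) no longer telescopes. We keep the kink (6), built from the weakest coupling $K$, and change the random field.

**Theorem 2.** *Let the window be arbitrary, subject to (4) for $K=\min_{|k|\le w}K_k$. There is a symmetric random field with exponential tails, depending on the couplings, such that the solutions of $m=f(Jm)$ are exactly $0$ and $\pm m_*$, and (i)–(iii) of Theorem 1 hold.*

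For the triangular window used in [1] one has $K=J/(3w+1)$, and (4) holds for every $w$ as soon as $J\ge3/2$.

*Proof.* **The nonlinearity.** Let $S$ be the strip $|\operatorname{Im}y|<\pi/2$. The function $\tanh$ maps $S$ onto the plane slit along $(-\infty,-1]$ and $[1,\infty)$, and preserves the sign of the imaginary part. For half-integers $|j|\le W$ and integers $|k|\le w$, define holomorphic functions on $S$ by
$$\psi_j(y)=\ln\cosh(a\varepsilon j)+\ln\Bigl(1+\frac{\tanh a\varepsilon j}{\tanh a}\tanh y\Bigr),\qquad \phi_k=\frac{\psi_{k+1/2}-\psi_{k-1/2}}{2K}.$$
From (5) and (7) we get
$$\phi_0=f_*,\qquad \phi_k(u(x))=\mu(x+\varepsilon k),\qquad K\sum_k\phi_k(y)=\tfrac12(\psi_W-\psi_{-W})(y)=y .$$
When $\operatorname{Im}t>0$, the argument of $1+\tau t$ increases with the real number $\tau$. So $\operatorname{Im}\phi_k(y)$ has the sign of $\operatorname{Im}y$.

Now put
$$\Theta(y)=\sum_kK_k\phi_k(y)=y+\sum_k(K_k-K)\phi_k(y).$$
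This function is odd. Its imaginary part has the sign of $\operatorname{Im}y$, and $|\operatorname{Im}\Theta(y)|\ge|\operatorname{Im}y|$. On closed substrips of $S$ the functions $\psi_j$ with $|j|<W$ are bounded, so that $\Theta(y)=(K_w/K)y+O(1)$.

Given $v\in S$, take a long rectangle centered at the origin, with half-height between $|\operatorname{Im}v|$ and $\pi/2$. By the properties just listed, $\Theta-v$ winds once around zero on its boundary. Hence $\Theta(y)=v$ has exactly one solution $y=\omega(v)$ in $S$, and this solution is simple. The map $\omega$ is holomorphic and odd, and preserves the sign of the imaginary part. We set
$$f=f_*\circ\omega .$$
Since $\sum_kK_k\mu(x+\varepsilon k)=\Theta(u(x))$ and $f(\Theta(u(x)))=\mu(x)$, the profiles in (i) solve (1) at $h=0$. Also $1-f(v)=O(e^{-2Kv/K_w})$ as $v\to+\infty$.

**The random field.** We use the representation of complete Bernstein functions [17, Theorem 6.2]. If $F$ is holomorphic off $(-\infty,0]$, non-negative on $(0,\infty)$, and has $\operatorname{Im}F\ge0$ in the upper half plane, then
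$$F(t)=\alpha+\beta t+\int_{(0,\infty)}\frac t{t+\lambda}\,\nu(d\lambda)$$
with $\alpha,\beta\ge0$ and a positive measure $\nu$.

This applies to $F(t)=\frac12+\frac12f(\frac12\ln t)$. Since $F(0+)=0$ and $F(\infty)=1$, we have $\alpha=\beta=0$, and $\nu$ is a probability measure. With $\lambda=e^{-2H}$ the representation reads $f(v)=\mathbb E\tanh(v+H)$. As $f$ is odd, we may multiply $H$ by an independent random sign, which makes it symmetric. Finally $\mathbb P(H\le-v)\le1-f(v)$, so the tails are exponential.

**The individual system.** With $Jm=\Theta(y)$, the equation $m=f(Jm)$ becomes
$$\sum_{k=1}^wK_k\,(\phi_k+\phi_{-k}-2\phi_0)(y)=0 .$$
It holds at $y=0$ and at $y=a$, which give $m=0$ and $m=m_*$.

If $0<y<a$, then $y=u(x)$ with $x>0$. Every term is negative, because $\mu'$ is even and strictly decreasing on $(0,\infty)$.

If $y>a$, then $\tanh y=\tanh a\coth ax$ with $x>1$, and
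$$\phi_k(y)=\frac a{2K}\int_{-\varepsilon/2}^{\varepsilon/2}\coth a(x+\varepsilon k+t)\,dt .$$
This is strictly convex in $k$, so every term is positive.

By oddness the only solutions are $0$ and $\pm m_*$, and (i) follows. The proofs of (ii) and (iii) used only (i) and $m_\pm(0)=\pm m_*$. ∎

## 5 Weak random fields

In this section the window is uniform and $J>1$ is fixed, so that $K=J\varepsilon/2$. Let $m_0$ be the positive solution of $m=\tanh Jm$.

**Theorem 3.** *Fix $J>1$ and $R\ge1$. For all sufficiently large $w$, and every symmetric $H$ with $|H|\le RK$, the following hold with constants depending only on $J$ and $R$.*

*(a) The amplitude is*
$$h_c=\frac{2\pi}{m_0}\,e^{-\frac{\pi^2(w+1/2)}{Jm_0}}\Bigl(\bigl|\mathbb E\cos(\pi H/K)\bigr|+O(w^{-1/2})\Bigr).$$

*(b) If $h_c=0$, then $|\mathbb E\cos(\pi nH/K)|\le C^n/w$ for every $n\ge1$.*

**Corollary.** *In this setting, suppose that fields $H_w$ give $h_c=0$ along a sequence $w\to\infty$. Then $H_w/K$ becomes equidistributed modulo $2$, and $\liminf\mathbb EH_w^2/K^2\ge1/3$. If $\mathbb EH_w^2/K^2\to1/3$, then $H_w/K$ converges in law to the uniform distribution on $[-1,1]$.*

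*Proof.* Let $\eta$ be a limit point in law of $H_w/K$. By (b) and symmetry, $\mathbb Ee^{i\pi n\eta}=0$ for all $n\ne0$. So $\eta$ is uniform modulo $2$, and its distance to $2\mathbb Z$ is uniform on $[0,1]$. This distance is at most $|\eta|$, with equality only when $|\eta|\le1$. ∎

To prove Theorem 3 we perturb the exact kink, allowing its position $s$ to be complex. The field $h(s)$ needed to hold the kink in place is exponentially small for real $s$. Near the singularities of the kink it is large enough to be computed by perturbation theory. Approximate periodicity in $s$ then carries the result back to the real axis.

From now on $\varepsilon$ is small, $\Lambda=\ln(1/\varepsilon)$, and $c,C$ are positive constants depending only on $J$ and $R$. Since the fields are symmetric, $f$ and $f_*$ are within $O(\varepsilon^2)$ of $\tanh$ in $C^1(\mathbb R)$. Also $J(1-m_0^2)<1$. Hence (4) holds, $a=Jm_*$, and $m_*=m_0+O(\varepsilon^2)$.

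**Complex positions.** Put $\Delta=\pi/2a$ and $q=1-\tanh^2u$. By (6) and (7),
$$q(x)=\frac{\cosh a(x+1)\cosh a(x-1)}{\cosh^2a\,\cosh^2ax},\qquad u'(x)=\frac{a\sinh2a}{2\cosh a(x+1)\cosh a(x-1)}. \tag{9}$$
Thus $q$ has double poles at $\pm i\Delta$. It vanishes at $\pm1\pm i\Delta$, the edges of a window centered at a pole, and the estimates below rely on these zeros. Note also that $c\le|u'|\le C$ and $|u''|\le C$ on the vertical strip $|\operatorname{Re}x|\le3/4$.

For $A\ge4$ let
$$Q_A=\{s:\ |\operatorname{Re}s|\le2,\ |\operatorname{Im}s|\le W\Delta-A\}.$$
For $s\in Q_A$ put $x_z=\varepsilon(z-s)$, and write $u_z=u(x_z)$, $q_z=q(x_z)$, and so on. Define
$$\delta=\Delta-\varepsilon|\operatorname{Im}s|\ge A\varepsilon,\qquad \rho_z=\min(1,\delta+\varepsilon|z|),\qquad \sigma_z=\min\bigl(1,\delta+\bigl|\varepsilon|z|-1\bigr|\bigr).$$
These weights measure the distance from $x_z$ to the poles and to the zeros of $q$. At every site one of them is at least $1/2$. From $|\cosh ax_z|^2=\sinh^2(a\operatorname{Re}x_z)+\sin^2a\delta$ we obtain
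$$|\tanh u_z|\le\frac C{\rho_z},\qquad |q_z|\le\frac{C\sigma_z}{\rho_z^2},\qquad |u'_z|\le\frac{Ce^{-2a\varepsilon|z|}}{\sigma_z}. \tag{10}$$

We have $\tanh'(u_z+\theta)=q_z(\cosh\theta+\tanh u_z\sinh\theta)^{-2}$. By (10) and Cauchy's estimates, the derivative of $\tanh$ of order $j=1,2,3$ at $u_z+\theta$ is at most $C\sigma_z\rho_z^{-j-1}$ in modulus, for complex $|\theta|\le2c\rho_z$.

If $A$ is a large constant, then $|H|,|H_*|\le c\rho_z$. We expand in the field and use its symmetry. For $r_z=f(u_z)-f_*(u_z)$ and $|\theta|\le c\rho_z$ this gives
$$|r_z|\le\frac{C\varepsilon^2\sigma_z}{\rho_z^3},\qquad |f'(u_z+\theta)-q_z|\le\frac{C\sigma_z}{\rho_z^2}\Bigl(\frac{|\theta|}{\rho_z}+\frac{\varepsilon^2}{\rho_z^2}\Bigr). \tag{11}$$
The second bound also holds for $f_*$.

**Kinks with a prescribed position.** In terms of the local field $U=Tm+h$, equation (1) reads $U=Tf(U)+h$. We look for $U_z=u_z+v_z$ with $v_0=0$, and treat $h$ as an unknown. Let $G(v)_z=f(u_z+v_z)-f(u_z)$. By (8) the equation becomes
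$$v=T(r+G(v))+h. \tag{12}$$
With the notation $T^\circ b=Tb-(Tb)_0$, it is equivalent to
$$v=T^\circ(r+G(v)),\qquad h=-\bigl(T(r+G(v))\bigr)_0 .$$
We work in the space $X$ of bounded sequences with $v_0=0$, with the norm $\|v\|=\sup_z|v_z|/\rho_z^2$.

If $\varepsilon|z|\le1/2$, then $(T^\circ b)_z$ is $K$ times a signed sum of $2|z|$ terms $b_k$, with $\bigl||k|-W\bigr|\le|z|$. For these indices $\varepsilon|k|\ge1/2$ and $\sigma_k\le\rho_z$. Hence
$$|(T^\circ b)_z|\le J\rho_z^2\sup_{\varepsilon|k|\ge1/2}|b_k|/\sigma_k\qquad(\varepsilon|z|\le1/2). \tag{13}$$
At the other sites $\rho_z\ge1/2$, and we use $|(T^\circ b)_z|\le2\|Tb\|_\infty$. It follows that
$$|b_z|\le\sigma_z\rho_z^{-j}\ \text{ for all }z\quad\Longrightarrow\quad\|T^\circ b\|\le C,\ \ C\delta^{-1},\ \ C\delta^{-2}\quad\text{for } j=0,\,2,\,3. \tag{14}$$
In particular $T^\circ q$ is uniformly bounded on $X$, and $\|T^\circ r\|\le C\varepsilon^2/\delta^2$. The next lemma is proved in the appendix.

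**Lemma 2.** *For small $\varepsilon$ and all $s\in Q_4$, the operator $I-T^\circ q$ is invertible on $X$, and its inverse has norm at most $C$.*

By (11) and (14), the map $v\mapsto T^\circ(G(v)-qv)$ has Lipschitz constant at most $C(c_0+A^{-2})$ on the ball $\|v\|\le c_0$. We fix $c_0$ small and then $A_0$ large. For $s\in Q_{A_0}$ the map
$$v\mapsto(I-T^\circ q)^{-1}T^\circ\bigl(r+G(v)-qv\bigr)$$
is then a contraction of this ball. So (12) has a unique solution $(v(s),h(s))$ with $v$ in the ball, and
$$\|v\|\le C\varepsilon^2/\delta^2\le c_0/2. \tag{15}$$
By the implicit function theorem the solution is holomorphic in $s$. By uniqueness it is real for real $s$, and reflection symmetry gives $h(0)=0$.

For real $s$ the profile $m_z=f(U_z)$ is a kink state. Indeed $v$ and $h$ are then $O(\varepsilon^2)$, so the upper and lower limits of $m_z$ as $z\to+\infty$ are close to $m_0$. By (1), the function $m-f(Jm+h)$ is non-positive at the upper limit and non-negative at the lower one. Near $m_0$ this function is strictly increasing, and its zero is $m_+(h)$. So both limits equal $m_+(h)$. The other end is treated in the same way.

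**The field to first order.** Write $\langle b,b'\rangle=\varepsilon\sum_zb_zb'_z$. Differentiating (8) gives $\mu'=f_*'(u)u'$ and $T\mu'=u'$. The sum $\langle\mu',1\rangle$ telescopes to $2m_*$. Pairing (12) with $\mu'$ therefore gives
$$h=\tilde h-\frac{\langle u',\,G(v)-f_*'(u)v\rangle}{2m_*},\qquad\text{where}\quad \tilde h=-\frac{\langle u',r\rangle}{2m_*}. \tag{16}$$

The function $\tilde h$ can be computed exactly. Define $\vartheta(H)$ by $\tanh a\vartheta=\tanh a\tanh H$. By (7),
$$\frac{\cosh(u(x)+H)}{\cosh u(x)\cosh H}=\frac{\cosh a(x+\vartheta)}{\cosh ax\,\cosh a\vartheta}.$$
Taking logarithmic derivatives in $x$ and averaging, we find
$$u'\,\bigl(f(u)-f_*(u)\bigr)=a\,\mathbb E\tanh a(x+\vartheta(H))-a\,\mathbb E\tanh a(x+\vartheta(H_*)).$$
The integral of this odd function against $e^{ikx}$ is
$$\frac{i\pi}{\sinh\Delta k}\bigl(\mathbb E\cos k\vartheta(H)-\mathbb E\cos k\vartheta(H_*)\bigr).$$
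Let $\gamma_n$ be the value of the bracket at $k=2\pi nW$. The Poisson formula yields
$$\tilde h(s)=\frac\pi{m_*}\sum_{n\ge1}\gamma_n\,\frac{\sin2\pi ns}{\sinh2\pi nW\Delta}. \tag{17}$$
Since $\vartheta(H)=H/J+O(\varepsilon^3)$ and $\mathbb E\cos(\pi nH_*/K)=0$, we have
$$\gamma_n=\mathbb E\cos(\pi nH/K)+O(n\varepsilon^2). \tag{18}$$
Since $|\gamma_n|\le2$, we also have
$$|\tilde h(s)|+|\tilde h'(s)|\le Ce^{-2\pi(W\Delta-|\operatorname{Im}s|)}. \tag{19}$$

**Lemma 3.** *On $Q_{A_0}$ one has $|h-\tilde h|\le C(|\tilde h|^2+\varepsilon)$.*

*Proof.* Let $P=(Tr)_0$ and $v^1=T^\circ r$. We first show that
$$|v^1_z|\le C\rho_z^2\bigl(|P|+\varepsilon^2\sigma_z^{-2}\bigr). \tag{20}$$
For $\varepsilon|z|\le1/2$ this follows from (11) and (13). For $1/2<\varepsilon|z|<1$, the difference $(Tr)_z-(Tr)_0$ involves at most $4W$ terms $r_k$, all with $|k|\ge\bigl||z|-W\bigr|$. The same is true of $(Tr)_z$ itself when $\varepsilon|z|>1$. By (11), such terms contribute at most $C\varepsilon^2\sigma_z^{-2}$ in total. This proves (20).

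Next write $G(v)=pv$, where $p_z=\int_0^1f'(u_z+tv_z)\,dt$, and put $B=T^\circ p$. By (10), (11) and Lemma 2, $|p_z|\le C\sigma_z\rho_z^{-2}$ and $\|(I-B)^{-1}\|\le C$. The equation $v=v^1+Bv$ gives
$$v=v^1+Bv^1+(I-B)^{-1}B^2v^1 .$$
From (20) we get $|p_zv^1_z|\le C(|P|\sigma_z+\varepsilon^2/\sigma_z)$. The sum of $\varepsilon/\sigma_k$ over any window is at most $C\Lambda$, so by (14)
$$|(Bv^1)_z|\le C(|P|\rho_z^2+\varepsilon^2\Lambda).$$
Applying (14) with $j=0$ and $j=2$ now gives $\|B^2v^1\|\le C(|P|+\varepsilon\Lambda)$. Altogether
$$|v_z|\le C\rho_z^2\bigl(|P|+\varepsilon\Lambda+\varepsilon^2\sigma_z^{-2}\bigr)+C\varepsilon^2\Lambda. \tag{21}$$

By (10), (11) and (16),
$$|h-\tilde h|\le C\varepsilon\sum_ze^{-2a\varepsilon|z|}\Bigl(\frac{|v_z|^2}{\rho_z^3}+\frac{\varepsilon^2|v_z|}{\rho_z^4}\Bigr).$$
By (21) and (15), the bracket is at most
$$C\bigl(|P|^2+\varepsilon^2\Lambda^2+\varepsilon^4\sigma_z^{-4}+\varepsilon^4\Lambda^2\rho_z^{-3}+\varepsilon^2\rho_z^{-2}\bigr).$$
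For $j=2,3,4$ we have $\varepsilon\sum_ze^{-2a\varepsilon|z|}(\rho_z^{-j}+\sigma_z^{-j})\le C\varepsilon^{1-j}$. Therefore $|h-\tilde h|\le C(|P|^2+\varepsilon)$.

It remains to bound $P$. We have
$$\langle u',r\rangle-\frac2Ju'(x_0)P=\varepsilon\sum_z\bigl(u'(x_z)-u'(x_0)\mathbb 1_{|z|\le w}\bigr)r_z .$$
For $\varepsilon|z|\le1/2$ the bracket is $O(\rho_z)$, so these sites contribute $O(\varepsilon)$. The other sites contribute $O(\varepsilon^2)$, by (10) and (11). Since $|u'(x_0)|\ge c$, we get $|P|\le C(|\tilde h|+\varepsilon)$. ∎

**Proof of Theorem 3(b).** If $h_c=0$, then $h(s)=0$ for real $s$, and hence on all of $Q_{A_0}$. Lemma 3 gives $|\tilde h|\le C(|\tilde h|^2+\varepsilon)$. By (19) we can fix a constant $A_1\ge A_0$ such that $C|\tilde h|\le1/2$ on $Q_{A_1}$. There $|\tilde h|\le2C\varepsilon$.

Now take the coefficient of $e^{-2\pi ins}$ in (17), along the line $\operatorname{Im}s=W\Delta-A_1$. This gives $|\gamma_n|\le C\varepsilon e^{2\pi nA_1}$, and (18) completes the proof. ∎

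**Approximate periodicity.** The condition $v_0=0$ singles out a site, so we cannot assume that $h(s)$ is periodic.

**Lemma 4.** *Let $A$ be sufficiently large, $t\in Q_A$ and $|\operatorname{Re}t|\le1/2$. For either sign there is a $t'$, real if $t$ is real, such that*
$$|t'-t|\le C\varepsilon^2/\delta,\qquad U_{z\pm1}(t\pm1)=U_z(t')\ \text{ for all }z,\qquad h(t\pm1)=h(t').$$

*Proof.* We take the upper sign; the other case is identical. Let $v=v(t+1)$ and $b=r+G(v)$. Then $v_1=K(b_{w+1}-b_{-w})$. At these two sites $\sigma\le2\delta$ and $\rho\ge1/2$. So (10), (11) and (15) give $|v_1|\le C\varepsilon^3/\delta$.

By the bounds on $u'$ and $u''$ noted after (9), there is a $t'$ with
$$u(-\varepsilon t')=u(-\varepsilon t)+v_1,\qquad |t'-t|\le C\varepsilon^2/\delta .$$
The sequence $\hat v_z=U_{z+1}(t+1)-u(\varepsilon(z-t'))$ vanishes at $z=0$. It solves (12) at position $t'$ with field $h(t+1)$. By (10) and (15),
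$$|\hat v_z|\le C\rho_z^2\frac{\varepsilon^2}{\delta^2}+\frac{C\varepsilon^3}{\delta\sigma_z}.$$
The weights at $t$ and $t'$ are comparable, and $\rho_z^2\sigma_z\ge c\delta^2$. Hence $\|\hat v\|\le CA^{-2}\le c_0$. Uniqueness gives $\hat v=v(t')$ and $h(t+1)=h(t')$. ∎

**Proof of Theorem 3(a).** Choose $A$ so that $e^{-2\pi A}=\varepsilon^{1/2}$, and put
$$Y=W\Delta-A,\qquad \Omega(y)=e^{-2\pi(Y-|y|)},\qquad D=h-\tilde h .$$
By (19) and Lemma 3, $|D|\le C\varepsilon$ on $Q_{A-2}$.

Let $M$ be the maximum of $|D'(s)|/\Omega(\operatorname{Im}s)$ on the rectangle $|\operatorname{Re}s|\le1$, $|\operatorname{Im}s|\le Y+1$. By (19), on this rectangle
$$|h'(s)|\le(M+C\varepsilon^{1/2})\,\Omega(\operatorname{Im}s). \tag{22}$$

Take $s$ in the rectangle and let $y=\operatorname{Im}s$. If $|y|\ge Y-1$, Cauchy's estimate gives $|D'(s)|\le C\varepsilon\,\Omega(y)$. Otherwise we write
$$D'(s)=\frac1{2\pi i}\oint\frac{\pi^2D(t)}{\sin^2\pi(t-s)}\,dt,$$
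where the contour bounds the region $|\operatorname{Re}(t-s)|\le1/2$, $|\operatorname{Im}t|\le Y$. The horizontal sides contribute at most $C\varepsilon\,\Omega(y)$.

On the vertical sides, consider the two points at height $\tau$. At both of them the denominator is $\cosh^2\pi(\tau-y)$. They differ by $1$, and one of them has real part in $[-\frac12,\frac12]$. Since $\tilde h$ is periodic, Lemma 4 and (22) show that the two values of $D$ differ by at most
$$\frac{C\varepsilon}{W\Delta-|\tau|}\,(M+\varepsilon^{1/2})\,\Omega(\tau).$$
Moreover $\Omega(\tau)\le4\,\Omega(y)\cosh^2\pi(\tau-y)$. Integrating over $|\tau|\le Y$ and taking the maximum over $s$, we obtain
$$M\le C\varepsilon+C\varepsilon\Lambda\,(M+\varepsilon^{1/2}).$$
Thus $M\le C\varepsilon$.

On the real axis $\Omega(0)=\varepsilon^{-1/2}e^{-2\pi W\Delta}$. Since $D(0)=0$, it follows that $|D(s)|\le C\varepsilon^{1/2}e^{-2\pi W\Delta}$ for $-1\le s\le1$. We combine this with (17), (18) and $2\pi W\Delta=\pi^2W/Jm_0+O(\varepsilon)$. The result is
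$$h(s)=\frac{2\pi}{m_0}\,e^{-\frac{\pi^2W}{Jm_0}}\Bigl(\mathbb E\cos(\pi H/K)\,\sin2\pi s+O(\varepsilon^{1/2})\Bigr),\qquad -1\le s\le1. \tag{23}$$

Finally, Lemma 4 with $t=0$ gives a real $t'=O(\varepsilon^2)$ such that the path $t'\le s\le1$ joins a kink state to its translate. By Lemma 1, $h_c$ is the maximum of $|h(s)|$ on this path, and (23) proves (a). ∎

**Comparison with numerical values.** Table 2 of [1] lists numerical amplitudes for the pure chain with uniform window at $J=1.4$, where $m_0\approx0.8145$. The leading term of Theorem 3(a), which has no free parameter, is close to them even for small $w$.

| $w$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| numerical amplitude [1] | $2.2\times10^{-5}$ | $3.5\times10^{-9}$ | $5.9\times10^{-13}$ | $1.0\times10^{-16}$ |
| leading term | $1.8\times10^{-5}$ | $3.1\times10^{-9}$ | $5.4\times10^{-13}$ | $0.94\times10^{-16}$ |

At fixed $J$ the prefactor contains no power of $w$. This differs from the near-critical approximation of [1], which has a factor $w^4$.

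## 6 Conclusion

The oscillations of the van der Waals curve are not an unavoidable consequence of the discreteness of the chain. For the uniform window and weak fields, (17) and (18) show how they disappear. To first order, the $n$-th harmonic of the pinning field is multiplied by the characteristic function of $H$ at $\pi n/K$. The uniform law on $[-K,K]$ cancels all harmonics at once, and by Theorem 1 this cancellation is exact for every $w$.

Several questions remain. We have not treated finite $N$, where sample fluctuations of the field should produce a different kind of pinning. The proof of Theorem 3 uses the zeros of $q$ at the edges of the window, and does not cover other windows. It would also be interesting to know whether the degree distribution of a coupled code can play the role of the random field, and make its threshold saturation exact at finite coupling width.

## 7 Appendix

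We prove Lemma 2.

**Reduction to a limit equation.** As $|z|\to\infty$, $q_z$ tends to $q_\infty=\cosh^{-2}a$, and $Jq_\infty<1$ for small $\varepsilon$. On $\ell^\infty$ the operator $I-T^\circ q$ is therefore a compact perturbation of the invertible operator $I-q_\infty T$, so it has index zero. The range of $T^\circ$ lies in $X$. It is thus enough to prove $\|v\|\le C\|v-T^\circ qv\|$ for $v\in X$.

Suppose that this fails. Then there are $\varepsilon_j\to0$, $s_j\in Q_4$ and $v^j\in X$ with
$$\|v^j\|=1,\qquad \|v^j-V^j\|\to0,\qquad\text{where }V^j=T^\circ qv^j .$$
By (10), $|q_zv^j_z|\le C$. So the $V^j$, interpolated linearly as functions of $\xi=\varepsilon_jz$, are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to a function $V$, and $\operatorname{Im}x_0$ converges to some $y$.

In the limit we take the functions $u,q$ and the number $\Delta$ with $a=Jm_0$. Then $|y|\le\Delta$ and
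$$V(0)=0,\qquad |V(\xi)|\le\min(1,\Delta-|y|+|\xi|)^2 .$$
Dominated convergence gives
$$V(\xi)=\frac J2\int_{\xi-1}^{\xi+1}q(t+iy)V(t)\,dt+\text{const}. \tag{24}$$

We show below that $V=0$. Granting this, $v^j\to0$ locally uniformly in $\xi$, and $(Tqv^j)_0\to0$ by dominated convergence. Outside a fixed bounded range of $\xi$ we have $J|q_z|\le\theta$ for some $\theta<1$. Hence $\|v^j\|_\infty\le\theta\|v^j\|_\infty+o(1)$, so $\|v^j\|_\infty\to0$.

By (13), $|V^j_z|\le C\rho_z^2\|v^j\|_\infty$ for $|\xi|\le1/2$. At the other sites $\rho_z\ge1/2$. It follows that $\|v^j\|\to0$, a contradiction.

**Continuation to the real axis.** Put $V_k(\zeta)=V(k+\zeta)$ and $\hat q_k(\zeta)=q(k+\zeta+iy)$. By (24), the vector $(V_k)_{k\in\mathbb Z}\in\ell^\infty$ solves the linear differential equation
$$V_k'=\frac J2\bigl(\hat q_{k+1}V_{k+1}-\hat q_{k-1}V_{k-1}\bigr). \tag{25}$$
Its coefficients are holomorphic, with values in $\ell^\infty$, in the strip $|\operatorname{Im}\zeta+y|<\Delta$. They are also holomorphic near every real $\zeta$, except at the integers when $|y|=\Delta$.

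In this exceptional case the solution is still holomorphic at $\zeta=0$. By (9), we have $\hat q_0=\zeta^{-2}\beta_0$ and $\hat q_{\pm1}=\zeta\beta_\pm$, with $\beta_0$ and $\beta_\pm$ holomorphic near $0$. Since $V_0(0)=0$, equation (25) gives
$$\zeta^{-2}V_0(\zeta)=\frac J2\int_0^1t\,(\beta_+V_1-\beta_-V_{-1})(t\zeta)\,dt .$$
Substitute this in the other equations. For $\mathbf V=(V_k)_{k\ne0}$ they take the form
$$\mathbf V(\zeta)=\mathbf V(0)+\int_0^\zeta\mathcal B\mathbf V .$$
The linear operator $\mathcal B$ is bounded in the supremum norm, both on continuous functions on $[-\kappa,\kappa]$ and on bounded holomorphic functions on $|\zeta|<\kappa$, uniformly for small $\kappa$. For small $\kappa$ the equation is a contraction in both spaces. So its continuous solution is the restriction of a holomorphic one. The other integers follow from $V_k(\zeta+1)=V_{k+1}(\zeta)$.

In all cases, then, $(V_k)$ is holomorphic near the real axis. By (25) it extends to the whole strip $|\operatorname{Im}\zeta+y|<\Delta$, and the relation $V_k(\zeta+1)=V_{k+1}(\zeta)$ persists. The function $Z(x)=V_0(x-iy)$ satisfies $Z(iy)=0$. It is bounded on $\mathbb R$, where it solves
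$$Z=T_0(qZ)+\text{const},\qquad (T_0b)(x)=\frac J2\int_{x-1}^{x+1}b(t)\,dt. \tag{26}$$

**Uniqueness on the real axis.** Since $J\tanh a=a$, (7) gives $u=T_0\tanh u$. Hence $u'=T_0(qu')$. On $\mathbb R$ the function $qu'$ is positive and integrable. Integrating (26) against it shows that the constant is zero.

Choose $\alpha\in\mathbb C$ so that $Z_1=Z-\alpha u'$ vanishes at $0$. Then $|Z_1|\le T_0(q|Z_1|)$. Both sides have the same integral against $qu'$, so they are equal. Consequently, if $Z_1$ vanishes at $x$, it vanishes on $[x-1,x+1]$. Thus $Z_1=0$ and $Z=\alpha u'$.

By (9), $u'(iy)$ is finite and non-zero, including when $|y|=\Delta$. Since $Z(iy)=0$, we get $\alpha=0$, and therefore $V=0$. ∎

## References

[1] S. H. Hassani, N. Macris, R. Urbanke, *Chains of mean field models*, J. Stat. Mech. (2012) P02011; arXiv:1105.0807.

[2] S. Kudekar, T. Richardson, R. Urbanke, *Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC*, IEEE Trans. Inform. Theory 57 (2011); arXiv:1001.1826.

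[3] S. Kudekar, T. Richardson, R. Urbanke, *Wave-like solutions of general one-dimensional spatially coupled systems*, IEEE Trans. Inform. Theory 61 (2015); arXiv:1208.5273.

[4] A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister, *A simple proof of Maxwell saturation for coupled scalar recursions*, IEEE Trans. Inform. Theory 60 (2014).

[5] F. Caltagirone, S. Franz, R. G. Morris, L. Zdeborová, *Dynamics and termination cost of spatially coupled mean-field models*, Phys. Rev. E 89 (2014); arXiv:1310.2121.

[6] J. M. Speight, R. S. Ward, *Kink dynamics in a novel discrete sine-Gordon system*, Nonlinearity 7 (1994).

[7] I. V. Barashenkov, O. F. Oxtoby, D. E. Pelinovsky, *Translationally invariant discrete kinks from one-dimensional maps*, Phys. Rev. E 72 (2005) 035602.

[8] S. Flach, Y. Zolotaryuk, K. Kladko, *Moving lattice kinks and pulses: an inverse method*, Phys. Rev. E 59 (1999); arXiv:patt-sol/9812004.

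[9] F. W. Nijhoff, H. W. Capel, *The discrete Korteweg-de Vries equation*, Acta Appl. Math. 39 (1995).

[10] G. R. W. Quispel, H. W. Capel, V. G. Papageorgiou, F. W. Nijhoff, *Integrable mappings derived from soliton equations*, Physica A 173 (1991).

[11] L. Schuchman, *Dither signals and their effect on quantization noise*, IEEE Trans. Commun. Technol. 12 (1964).

[12] A. Carpio, L. L. Bonilla, *Depinning transitions in discrete reaction-diffusion equations*, SIAM J. Appl. Math. 63 (2003); arXiv:cond-mat/0208405.

[13] S. Flach, K. Kladko, *Perturbation analysis of weakly discrete kinks*, Phys. Rev. E 54 (1996); arXiv:cond-mat/9709069.

[14] M. Jenkinson, M. I. Weinstein, *Discrete solitary waves in systems with nonlocal interactions and the Peierls-Nabarro barrier*, Commun. Math. Phys. 351 (2017); arXiv:1601.04598.

[15] V. G. Gelfreich, *A proof of the exponentially small transversality of the separatrices for the standard map*, Commun. Math. Phys. 201 (1999).

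[16] H. Berestycki, L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat. 22 (1991).

[17] R. L. Schilling, R. Song, Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., de Gruyter (2012).
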